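\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{P$^2$EX}}

\title{Proximal Point Reinforcement Learning from Unlabeled States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning aided by unlabeled states. These come without actions, rewards or successors, and no policy need be able to reproduce their distribution. A learner that can reset the environment to such states can compete with every policy they cover. Whether ordinary episodes suffice was left open by Song, Bagnell and Singh (2024), who gave evidence of hardness. We show that they suffice whenever the environment belongs to a known finite class $\M$, with no structural condition on that class. For coverage $C$, $A$ actions, horizon $H$ and returns in $[0,1]$, our algorithm reaches accuracy $\varepsilon$ with $\widetilde O(CAH\log|\M|/\varepsilon^2)$ episodes and $\widetilde O(C\log|\M|/\varepsilon)$ states per step. Both bounds are optimal up to logarithms, the first even among learners with resets. The algorithm treats coverage as one-sided imitation and applies the proximal point method. We also prove that the answer is reversed for value function classes: even under Bellman completeness, losing resets can cost exponentially many episodes.
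\end{abstract}

\section{Introduction}
We consider reinforcement learning (RL) in the following hybrid setting.
\begin{enumerate}
\item The learner receives a collection of states. Some are typical of a good policy. The others are arbitrary and may be unreachable.
\item The learner runs ordinary episodes, which start from the initial distribution and reveal rewards.
\item The learner must do nearly as well as every policy that the collection covers.
\end{enumerate}
Frames taken from videos of many agents, only a few of which resemble the learner, are data of this kind. Three resources are involved: ({\sc R1}) unlabeled states, ({\sc R2}) episodes, and ({\sc R3}) deployments, that is, changes of the policy that collects data.

Neither source of data is enough alone. The states carry no rewards, and without structural assumptions exploration takes exponentially many episodes. The classical way to combine them is to \emph{reset} the environment to the given states~\cite{KL02,BKNS03}, which usually requires a simulator. Song, Bagnell and Singh~\cite{SBS24} showed how to avoid resets when the states are \emph{admissible}, meaning that a policy in the learner's class generates their distribution. They first learn to reproduce that distribution and then use the resulting policy in place of resets. For inadmissible data they gave evidence of hardness, in that reproducing the distribution can be exponentially expensive. This leaves open whether some other use of the states can replace resets.

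\textbf{Our contributions:} We answer this question for model classes and for complete value function classes. For a model class $\M$ the answer is yes. Our algorithm uses
\[
\widetilde O\Big(\frac{C\log|\M|}{\varepsilon}\Big)\text{ states per step},\qquad
\widetilde O\Big(\frac{CAH\log|\M|}{\varepsilon^2}\Big)\text{ episodes},\qquad
O\Big(\frac{H\log A}{\varepsilon}\Big)\text{ deployments}
\]
to compete with all policies of coverage $C$ (Corollary~\ref{cor:main}). The first two bounds are tight up to logarithms, and resets do not improve the second (Theorem~\ref{thm:lower}). For complete value function classes the answer is no, by an exponential margin (Theorem~\ref{thm:value}). We know of no earlier polynomial guarantee without resets, admissibility or a structural condition on the environment.

The method adapts the proximal point approach to imitation of Viano, Kamoutsi, Neu, Krawczuk and Cevher~\cite{VKNKC22}. They regularize occupancy measures by conditional relative entropy, turn each proximal step into one convex problem over a cost and a $Q$-function, and solve it with samples from the previous iterate. In our problem the cost is the multiplier of a coverage constraint. Their error analysis assumes that every iterate explores well. We show that it is enough for the critic to avoid underestimation on the unlabeled states and overestimation along the previous iterate, and we construct a critic that does both.

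\textbf{Related Literature.} When offline states come with actions, rewards and successors, pessimistic algorithms compete with every covered policy, given either a model class~\cite{US22} or a complete value class~\cite{XCJMA21}. Hybrid RL as in~\cite{SZSBKS23} also uses such labeled data. Imitation from observations~\cite{SVBB19,KCS21} uses states alone, but they are generated by the expert in the same environment and so are admissible.

Purely online RL needs a bound on a quantity such as the eluder dimension~\cite{AJSWY20}, the decision-estimation coefficient~\cite{FKQR21} or coverability~\cite{XFBJK23}. The last of these asks that one distribution cover \emph{all} policies. Here only the comparator is covered, and all three quantities may be exponentially large. Appendix~\ref{app:related} gives the origins of our tools.

\section{Background}
\subsection{Markov Decision Processes}
An episodic Markov decision process (MDP) has state sets $\mathcal S_1,\dots,\mathcal S_H$, a terminal state at step $H+1$, a set of $A\ge2$ actions, and an initial distribution $d_1$. The state sets are finite, and their size enters none of our sample bounds. A \emph{model} $M$ gives, for each $(h,s,a)$, the joint law of a reward $r_h\in[0,R_h]$ and a next state. We assume $\sum_hR_h\le1$. The usual choices are $R_h=1/H$ for all $h$, or $R_H=1$. For a function $V$ on $\mathcal S_{h+1}$, let
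\[
\T_h^MV(s,a)\triangleq\E_M[r_h+V(s_{h+1})\mid s_h=s,\ a_h=a].
\]
The true model is $M^\star$, and $\T_h\triangleq\T_h^{M^\star}$.

A policy $\pi$ has value $J(\pi)\triangleq\E_\pi\sum_hr_h$ and occupancy measure $d_h^\pi(s,a)\triangleq\Prob_\pi(s_h=s,a_h=a)$, with state marginal $d_h^\pi(s)$. Occupancy measures form a polytope $\mathfrak F$, and each of them belongs to a Markov policy~\cite{Put94}. Comparators may therefore be taken to be Markov. The conditional relative entropy of two Markov policies is
\[
D(\pi\|\pi')\triangleq\E_\pi\sum_{h=1}^H\log\frac{\pi_h(a_h|s_h)}{\pi'_h(a_h|s_h)}\ge0.
\]
If $\pi'$ has full support, this is a continuous convex function of $d^\pi$. We write $x_+\triangleq\max\{x,0\}$.

\subsection{Learning from Unlabeled States}
For each $h$ the learner receives $N$ samples from an unknown distribution $\nu_h$ on $\mathcal S_h$. All samples are independent. The \emph{coverage} of a policy is
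\[
C_\pi\triangleq\inf\{C:\ d_h^\pi(s)\le C\nu_h(s)\text{ for all }h,s\}\in[1,\infty].
\]
For example, if a fraction $\alpha$ of each $\nu_h$ comes from $\pi$ and the rest is arbitrary, then $C_\pi\le1/\alpha$.

With \emph{trace access}, every episode starts from $d_1$. With \emph{reset access}, the learner may start an episode at any step and state. Given $C$ and $\varepsilon$, the learner must return a policy $\widehat\pi$ with $J(\widehat\pi)\ge J(\pi)-\varepsilon$ for all $\pi$ with $C_\pi\le C$. Our upper bound uses trace access and one assumption.

\begin{assumption}[Realizability]\label{ass:real}
The learner knows a finite class of models $\M$ that contains $M^\star$.
\end{assumption}

\section{A Convex-Analytic Viewpoint}
Let $r$ be the vector of mean rewards. The best covered policy solves the linear program
\begin{equation}
\max_{d\in\mathfrak F}\big\{\ip rd:\ d_h(s)\le C\nu_h(s)\text{ for all }h,s\big\}.\tag{Primal}
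\end{equation}
Introducing multipliers $c_h(s)\ge0$ gives the saddle-point problem
\begin{equation}\label{eq:spp}
\max_{d\in\mathfrak F}\ \inf_{c\ge0}\ \ip rd-\sum_{h,s}c_h(s)\big(d_h(s)-C\nu_h(s)\big).\tag{SPP}
\end{equation}
This has the form of adversarial imitation, with $c$ as the cost and $C\nu$ as the expert. The sign constraint makes the imitation one-sided. The learner is never asked to reach any given part of $\nu$, so admissibility plays no role.

The difficulty is that the learner has no transitions from $\nu$, and so cannot estimate $\mathfrak F$ there. It has to be optimistic about these states. But a function that is optimistic on $\nu$ may also be too large on exponentially many other states, and a greedy policy could pursue those one after another. A proximal term keeps each new policy where the latest episodes can check its value.

\section{Proximal Point Exploration}
Given a policy $\pi_k$ with full support and a step size $\eta>0$, the proximal step for \eqref{eq:spp} is
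\begin{equation}\label{eq:prox}
\max_{\pi:\,C_\pi\le C}\ J(\pi)-\frac1\eta D(\pi\|\pi_k).
\end{equation}
As in~\cite{BCKN21,VKNKC22}, we associate with any $Q=(Q_h)_{h\le H}$ a logistic value function, a policy and a Bellman residual:
\begin{equation}\label{eq:defs}
\begin{gathered}
V_h(s)\triangleq\frac1\eta\log\sum_a\pi_{k,h}(a|s)e^{\eta Q_h(s,a)},\qquad V_{H+1}\triangleq0,\\
\pi^Q_h(a|s)\triangleq\pi_{k,h}(a|s)e^{\eta(Q_h(s,a)-V_h(s))},\qquad
\Delta_h\triangleq\T_hV_{h+1}-Q_h.
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:dual}
If some policy has $C_\pi\le C$, the value of \eqref{eq:prox} is the infimum of
\[
\mathcal G_k(c,Q)\triangleq\ip{d_1}{V_1}+C\sum_h\ip{\nu_h}{c_h}
\]
over all $(c,Q)$ with $c_h(s)\ge\max_a(\Delta_h(s,a))_+$. This problem is jointly convex in $(c,Q)$.
\end{proposition}

The two terms of $\mathcal G_k$ call for different data. The second is small if $Q$ rarely falls below its Bellman backup on $\nu$. The first is at most about $J(\pi^Q)$ if $Q$ rarely exceeds its backup along trajectories of $\pi_k$ (Lemma~\ref{lem:stop}). Together these make $\pi^Q$ nearly as valuable as the optimum of \eqref{eq:prox}. We never require $\pi^Q$ itself to be covered.

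\subsection{Sample-Based Implementation}
Algorithm~\ref{alg:main} maintains a distribution $p$ on $\M$. Given $p$ and a tolerance $\gamma>0$, the critic makes a backward pass. For $h=H,\dots,1$ it sets $f_h^M\triangleq\T_h^MV_{h+1}$ and
\begin{equation}\label{eq:Q}
Q_h(s,a)\triangleq\min\Big\{q\ge0:\ \sum_{M}p(M)\big(f_h^M(s,a)-q\big)_+\le\gamma\Big\},
\end{equation}
and obtains $V_h$ from \eqref{eq:defs}. Since $Q_h\le\max_Mf_h^M$, induction shows that $f_h^M$, $Q_h$ and $V_h$ take values in $[0,\sum_{j\ge h}R_j]\subseteq[0,1]$.

A model loses weight when it predicts an episode badly. It gains weight when it claims that $Q$ is too small at an unlabeled state. The second update requires no label.

\begin{algorithm}[t]
\caption{Proximal Point Exploration: \alg}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} class $\M$, $N$ states per step, deployments $K$, batch size $m$, step size $\eta$, confidence $\delta$
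\STATE Set $n=Km$, $\ L=\log|\M|+2\log(3H/\delta)$, $\ \gamma=L/(NHA)$, $\ \lambda=NH/(2n)$
\STATE Let $\pi_1$ be the uniform policy and $p_1$ the uniform distribution on $\M$
\FOR{$k=1,\dots,K$}
\STATE Run $\pi_k$ for $m$ episodes
\STATE \texttt{// Critic}
\FOR{$t=(k-1)m+1,\dots,km$}
\STATE Compute $f^{M,t}$, $Q^t$, $V^t$ and $\pi^{Q^t}$ from $p_t$ and $\pi_k$ by \eqref{eq:defs} and \eqref{eq:Q}
\STATE Read the next episode and set $\ell_t^M=\sum_h\big(f_h^{M,t}(s_h,a_h)-r_h-V^t_{h+1}(s_{h+1})\big)^2$
\STATE With probability $\lambda$, draw $j\in\{1,\dots,H\}$ uniformly, take an unused state $\tilde s$ of step $j$, and set
\[g_t^M=\max_a\big(f_j^{M,t}(\tilde s,a)-Q_j^t(\tilde s,a)\big)_+\]
\STATE Otherwise, or if no such state is left, set $g_t^M=0$
\STATE Update $p_{t+1}(M)\propto p_t(M)\exp(g_t^M-\ell_t^M/2)$
\ENDFOR
\STATE \texttt{// Actor}
\STATE $\pi_{k+1,h}(a|s)\propto\pi_{k,h}(a|s)\exp\big(\frac\eta m\sum_{t=(k-1)m+1}^{km}Q_h^t(s,a)\big)$
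\ENDFOR
\STATE {\bfseries Output:} the mixed policy $\widehat\pi$ that draws $t\le n$ uniformly and follows $\pi^{Q^t}$ for the whole episode
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
We first relate the quality of $\widehat\pi$ to two one-sided errors of the critic. For $t$ in batch $k$, let $\Delta^t$ be the residual of $Q^t$, and define
\[
u_t\triangleq\sum_h\E_{s\sim\nu_h}\max_a\big(\Delta_h^t(s,a)\big)_+,\qquad
w_t\triangleq\E_{\pi_k}\min\Big\{1,\ \sum_h\big(-\Delta_h^t(s_h,a_h)\big)_+\Big\}.
\]
Let $\bar u$ and $\bar w$ be their averages over $t\le n$.

\begin{theorem}[Error propagation]\label{thm:prop}
Let $Q^1,\dots,Q^n$ be any functions with values in $[0,1]$, and form $\pi_k$ and $\widehat\pi$ as in Algorithm~\ref{alg:main}. For every $\pi$ with $C_\pi<\infty$,
\[
J(\pi)-J(\widehat\pi)\le\frac{H\log A}{\eta K}+C_\pi\bar u+\frac{e^{2\eta}-1}{\eta}\,\bar w.
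\]
\end{theorem}

No relation between $\nu$ and the occupancy measures of the iterates is assumed. Progress is measured by $D(\pi\|\pi_k)$, which starts at no more than $H\log A$ in every MDP. The next theorem bounds both errors.

\begin{theorem}[Critic]\label{thm:critic}
Under Assumption~\ref{ass:real}, suppose that $N\ge3L$ and $n\ge NH/2$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies $\bar u\le8L/N$ and $\bar w\le5NHA/n$.
\end{theorem}

\begin{corollary}[Resource guarantees]\label{cor:main}
In the setting of Theorem~\ref{thm:critic}, take $\eta=1/2$. With probability at least $1-\delta$, for all $\pi$ simultaneously,
\begin{equation}\label{eq:main}
J(\pi)-J(\widehat\pi)\le\frac{2H\log A}K+\frac{8C_\pi L}N+\frac{18NHA}n.
\end{equation}
For $C\ge1$ and $\varepsilon\in(0,1]$, \alg{} therefore comes within $\varepsilon$ of every policy with $C_\pi\le C$ using
\[
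N=\lceil24CL/\varepsilon\rceil,\qquad n=O(CAHL/\varepsilon^2),\qquad K=\lceil6H\log A/\varepsilon\rceil.
\]
\end{corollary}

\textbf{Unknown Coverage.} The learner need not know $C$. With $O(n\log N)$ episodes it can achieve
\begin{equation}\label{eq:adaptive}
J(\pi)-J(\widehat\pi)=O\Big(\sqrt{C_\pi AHL'/n}+C_\pi L'/N\Big)
\end{equation}
for all $\pi$ at once, with probability $1-\delta$, where $L'=L+O(\log\log(4N))$. See Appendix~\ref{app:cor}.

\section{Lower Bounds}
We say that a learner \emph{fails} on a family of instances if, on some member and with probability at least $1/2$, its output is more than $\varepsilon$ worse than a policy with $C_\pi\le C$. The output may be any history-dependent policy.

\textbf{Model Classes.} The next theorem assumes $\sum_{h>H/2}R_h\ge1/2$, which holds for both usual reward normalizations.

\begin{theorem}\label{thm:lower}
Let $q\ge1$ be an integer and $0<\varepsilon\le1/16$.
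\begin{enumerate}
\item[(i)] Let $C\ge18$ and $H\ge4\log_2C+2$. There is a class with $\log|\M|\le q\log(CAH)$ on which every learner with at most $2^{-21}qCAH/\varepsilon^2$ episodes fails, even if it knows $\nu$ and has reset access.
\item[(ii)] Let $C\ge1$ and $A=2$, and let $l$ be an integer with $4\le l\le H/2$. There is a class with $|\M|=2^{ql}$ on which every learner with trace access, fewer than $2^{l-3}$ episodes and $N\le Cq/(32\varepsilon l)$ fails.
\end{enumerate}
\end{theorem}

Part (i) matches the number of episodes in Corollary~\ref{cor:main} up to logarithms. Thus resets bring no polynomial gain in the worst case. Part (ii), with $l$ of order $\log n$, shows that $\Omega(C\log|\M|/(\varepsilon\log^2n))$ states per step are needed unless $n$ is exponential in $H$.

\textbf{Value Function Classes.} Let $\F_h$ be sets of functions of $(s,a)$, with $\F_{H+1}=\{0\}$. The class $\F$ is \emph{Bellman complete} if $\T_h[\max_af(\cdot,a)]\in\F_h$ for all $h$ and $f\in\F_{h+1}$. It is \emph{complete for} a set $\Pi$ of deterministic policies if $\T_h[f(\cdot,\pi_{h+1}(\cdot))]\in\F_h$ for all such $h,f$ and all $\pi\in\Pi$. By backward induction, $\F$ then contains the optimal $Q$-function, respectively the $Q$-function of each $\pi\in\Pi$.

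\begin{theorem}\label{thm:value}
Let $l\ge4$, $H=2l+1$, $A=2$ and $R_H=1$. There is a family of MDPs, with common $\nu$, $\Pi$, $\F$ and $\F'$ satisfying $|\Pi|,|\F_h|,|\F'_h|\le2^H$, such that the following hold.
\begin{enumerate}
\item[(a)] In every member, $\Pi$ contains an optimal policy with $C_\pi\le2$, the class $\F$ is Bellman complete, and $\F'$ is complete for $\Pi$.
\item[(b)] With $l+\lceil\log_2(1/\delta)\rceil$ resets to unlabeled states, one can find an optimal policy with probability at least $1-\delta$.
\item[(c)] Every learner with trace access and fewer than $2^{l-4}$ episodes fails for $C=2$ and $\varepsilon=1/4$, even if it knows $\nu$.
\end{enumerate}
\end{theorem}

\section{Discussion and Outlook}
We have determined when unlabeled states can stand in for resets in two standard regimes. (i) With a model class they can, without admissibility or structural conditions. (ii) The numbers of states and episodes used by \alg{} are optimal up to logarithms. (iii) Its number of deployments depends on neither the coverage nor the class. (iv) With complete value classes, resets can be exponentially more powerful.

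The guarantees are statistical, since a direct implementation enumerates models and states. We do not know whether the factor $1/\varepsilon$ in the number of deployments is needed. Finally, Song et al.~\cite{SBS24} use a value class together with an additional class of discriminators. We do not decide whether admissibility can be removed under that particular combination of assumptions.

\begin{thebibliography}{99}\small
\bibitem{AZ22} A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. \emph{NeurIPS}, 2022.
\bibitem{AJSWY20} A. Ayoub, Z. Jia, C. Szepesv\'ari, M. Wang, and L. Yang. Model-based reinforcement learning with value-targeted regression. \emph{ICML}, 2020.
\bibitem{BKNS03} J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. \emph{NeurIPS}, 2003.
\bibitem{BCKN21} J. Bas-Serrano, S. Curi, A. Krause, and G. Neu. Logistic Q-learning. \emph{AISTATS}, 2021.
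\bibitem{CYJW20} Q. Cai, Z. Yang, C. Jin, and Z. Wang. Provably efficient exploration in policy optimization. \emph{ICML}, 2020.
\bibitem{DMKV21} O. D. Domingues, P. M\'enard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem{FKQR21} D. J. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{GKKM20} S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. \emph{NeurIPS}, 2020.
\bibitem{KL02} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{KCS21} R. Kidambi, J. Chang, and W. Sun. MobILE: Model-based imitation learning from observation alone. \emph{NeurIPS}, 2021.
\bibitem{KLS25} A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. \emph{COLT}, 2025.
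\bibitem{LWGJS23} Q. Liu, G. Weisz, A. Gy\"orgy, C. Jin, and C. Szepesv\'ari. Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. \emph{NeurIPS}, 2023.
\bibitem{NJG17} G. Neu, A. Jonsson, and V. G\'omez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
\bibitem{Put94} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{SDMMS21} A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. \emph{NeurIPS}, 2021.
\bibitem{SBS24} Y. Song, J. A. Bagnell, and A. Singh. Hybrid reinforcement learning from offline observation alone. \emph{ICML}, 2024.
\bibitem{SZSBKS23} Y. Song, Y. Zhou, A. Sekhari, J. A. Bagnell, A. Krishnamurthy, and W. Sun. Hybrid RL: Using both offline and online data can make RL efficient. \emph{ICLR}, 2023.
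\bibitem{SJKAL19} W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. \emph{COLT}, 2019.
\bibitem{SVBB19} W. Sun, A. Vemula, B. Boots, and J. A. Bagnell. Provably efficient imitation learning from observation alone. \emph{ICML}, 2019.
\bibitem{US22} M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. \emph{ICLR}, 2022.
\bibitem{VKNKC22} L. Viano, A. Kamoutsi, G. Neu, I. Krawczuk, and V. Cevher. Proximal point imitation learning. \emph{NeurIPS}, 2022.
\bibitem{Wei79} M. L. Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 47(3), 1979.
\bibitem{XCJMA21} T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
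\bibitem{XFBJK23} T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem{Zha22} T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 4(2), 2022.
\end{thebibliography}

\appendix
\section{Related Literature (Extended)}\label{app:related}
\textbf{Proximal Methods.} Conditional relative entropy was studied as a Bregman divergence on occupancy measures in~\cite{NJG17} and used in Logistic Q-learning~\cite{BCKN21}. Proposition~\ref{prop:dual} and Theorem~\ref{thm:prop} are modeled on Proposition~2 and Theorem~1 of~\cite{VKNKC22}. Pairing a slowly moving policy with an optimistic critic is familiar from~\cite{CYJW20} and, with on-policy data, from~\cite{LWGJS23}. Those critics are optimistic at every state, and their analyses use linear structure or an eluder dimension. Ours is optimistic only on average over $\nu$.

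\textbf{The Critic.} Goldwasser et al.~\cite{GKKM20} showed that unlabeled test points allow a classifier to be reliable on an arbitrary test distribution while rarely abstaining on the training distribution. Our two errors are an analogue of theirs, with a large $Q$-value in place of abstention. The loss $\ell_t^M$ is value-targeted regression~\cite{AJSWY20}. Adding an optimistic term to exponential weights, and the potential argument for it, come from~\cite{Zha22,AZ22}. There the term is a model's optimal value, while here it is the model's excess over $Q$ at an unlabeled state. Rule \eqref{eq:Q} is Weitzman's reservation value~\cite{Wei79}, truncated at zero.

\textbf{Lower Bounds.} Theorem~\ref{thm:lower}(i) uses independent copies of an instance in the style of~\cite{DMKV21}. The first stage in Theorem~\ref{thm:value} is a combination lock with undecodable observations, as in~\cite{SDMMS21,KLS25}. A different exponential separation between model-based and model-free learning appears in~\cite{SJKAL19}.

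\section{Proof of Proposition~\ref{prop:dual}}
\begin{lemma}\label{lem:identity}
For every $Q$ and every Markov policy $\pi$,
\[
J(\pi)=\ip{d_1}{V_1}+\E_\pi\sum_h\Delta_h(s_h,a_h)+\frac{D(\pi\|\pi_k)-D(\pi\|\pi^Q)}\eta.
\]
\end{lemma}
\begin{proof}
Telescoping gives $J(\pi)-\ip{d_1}{V_1}=\E_\pi\sum_h[\T_hV_{h+1}(s_h,a_h)-V_h(s_h)]$. By \eqref{eq:defs}, the summand equals $\Delta_h+\eta^{-1}\log(\pi_h^Q/\pi_{k,h})$ at $(s_h,a_h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The Lagrangian of \eqref{eq:prox} is continuous and concave in $d$ on the compact convex set $\mathfrak F$, and affine in $c$. By Sion's minimax theorem, the value of \eqref{eq:prox} is
\[
\inf_{c\ge0}\Big\{C\sum_h\ip{\nu_h}{c_h}+\max_\pi\Big[J(\pi)-\E_\pi\sum_hc_h(s_h)-\frac1\eta D(\pi\|\pi_k)\Big]\Big\}.
\]
Fix $c$. By Lemma~\ref{lem:identity}, the inner maximum is at most $\ip{d_1}{V_1}$ for every $Q$ with $\Delta_h\le c_h$. Equality holds for the backward recursion $Q_h=\T_hV_{h+1}-c_h$, with $\pi=\pi^Q$. This proves the formula. Each $V_h(s)$ is convex in $Q$, and hence so is each $\Delta_h(s,a)$. This proves convexity.
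\end{proof}

\section{Proof of Theorem~\ref{thm:prop}}
The following lemma uses the proximal term to move the overestimation error from the new policy to the policy that collected the data.

\begin{lemma}\label{lem:stop}
Let $Q$ take values in $[0,1]$. Along a trajectory, put $b_h\triangleq(-\Delta_h(s_h,a_h))_+$ and $B\triangleq\min\{1,\sum_hb_h\}$. Then
\[
\ip{d_1}{V_1}\le J(\pi^Q)+\frac{e^{2\eta}-1}\eta\,\E_{\pi_k}B.
\]
\end{lemma}
\begin{proof}
Let $\tau$ be the first $h$ with $b_1+\dots+b_h\ge1$, or $H+1$ if there is none. Let $\Lambda_h\triangleq\log(\pi_h^Q(a_h|s_h)/\pi_{k,h}(a_h|s_h))$ and $\Lambda\triangleq\sum_{h\le\min\{\tau,H\}}\Lambda_h$.

We have $V_h(s_h)=Q_h(s_h,a_h)-\Lambda_h/\eta$. On $\{\tau=h\}$ we bound $Q_h$ by $1$, and on $\{\tau>h\}$ we bound it by $b_h+\T_hV_{h+1}$. Both events are determined by the history up to $(s_h,a_h)$. Hence, under $\pi^Q$,
\[
\E[\ind{\tau\ge h}V_h(s_h)]\le\Prob(\tau=h)+\E\big[\ind{\tau>h}(b_h+r_h+V_{h+1}(s_{h+1}))\big]-\tfrac1\eta\E[\ind{\tau\ge h}\Lambda_h].
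\]
Sum over $h\le H$. Rewards are nonnegative, $\ind{\tau\le H}\le B$, and $\sum_{h<\tau}b_h\le B$. Therefore
\[
\ip{d_1}{V_1}\le J(\pi^Q)+\tfrac1\eta\,\E_{\pi^Q}[2\eta B-\Lambda].
\]
Consider the history truncated after the action at step $\min\{\tau,H\}$. It determines $B$, and $e^{-\Lambda}$ is its likelihood ratio under $\pi_k$ relative to $\pi^Q$. By Jensen's inequality,
\[
\E_{\pi^Q}[2\eta B-\Lambda]\le\log\E_{\pi^Q}e^{2\eta B-\Lambda}=\log\E_{\pi_k}e^{2\eta B}\le(e^{2\eta}-1)\,\E_{\pi_k}B.
\]
The last step uses $e^{2\eta B}\le1+(e^{2\eta}-1)B$ for $B\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
Coverage gives $\E_\pi\sum_h\Delta_h^t(s_h,a_h)\le C_\pi u_t$. For $t$ in batch $k$, Lemmas~\ref{lem:identity} and~\ref{lem:stop} then yield
\begin{equation}\label{eq:step}
J(\pi)-J(\pi^{Q^t})\le C_\pi u_t+\frac{e^{2\eta}-1}\eta w_t+\frac{D(\pi\|\pi_k)-D(\pi\|\pi^{Q^t})}\eta.
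\end{equation}
At each state, $\pi_{k+1}$ is the normalized geometric mean of the $m$ policies $\pi^{Q^t}$ of the batch. The normalizing sum is at most $1$ by the inequality of arithmetic and geometric means. Thus $\log\pi_{k+1}\ge\frac1m\sum_t\log\pi^{Q^t}$ pointwise, and
\[
D(\pi\|\pi_{k+1})\le\frac1m\sum_tD(\pi\|\pi^{Q^t}).
\]
Average \eqref{eq:step} within each batch and then over $k$. The divergences telescope, and $D(\pi\|\pi_1)\le H\log A$. Finally, $J(\widehat\pi)=\frac1n\sum_tJ(\pi^{Q^t})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:critic}}
We first analyze the algorithm with an unlimited supply of unlabeled states. Let $\E_t$ be expectation conditional on everything read before iteration $t$. Episodes are read one at a time. So under $\E_t$ the functions $f^{M,t}$, $Q^t$ and $V^t$ are fixed, the episode is a fresh draw from $\pi_k$, and it is independent of $(g_t^M)_M$.

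In the next two lemmas we fix $t$ and drop it from these functions. Along the episode, put
\[
e_h^M\triangleq(f_h^M-f_h^{M^\star})(s_h,a_h),\qquad S^M\triangleq\sum_h(e_h^M)^2,\qquad Y^M\triangleq\min\{1,S^M/4\}.
\]

\begin{lemma}[Overestimation forces prediction error]\label{lem:reserve}
We have $\gamma w_t\le\sum_Mp_t(M)\,\E_tY^M$.
\end{lemma}
\begin{proof}
Fix the episode and define $b_h$ and $B$ as in Lemma~\ref{lem:stop}. Since $f_h^{M^\star}=\T_hV_{h+1}$, we have $b_h=(Q_h-f_h^{M^\star})_+$ at $(s_h,a_h)$. If $b_h>0$, then $Q_h(s_h,a_h)>0$, so by continuity the constraint in \eqref{eq:Q} holds with equality:
\[
\sum_Mp_t(M)(e_h^M-b_h)_+=\gamma.
\]
Choose $b_h'\in[0,b_h]$ with $\sum_hb_h'=B$. Then
\[
\gamma B=\sum_Mp_t(M)\sum_hb_h'(e_h^M-b_h)_+.
\]
The inner sum is at most $1$, because $e_h^M\le1$ and $B\le1$. It is also at most $S^M/4$, because $b(e-b)_+\le e^2/4$ for $b\ge0$. Hence $\gamma B\le\sum_Mp_t(M)Y^M$. Take expectations.
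\end{proof}

\begin{lemma}\label{lem:Z}
Let $Z_t\triangleq\sum_Mp_t(M)\exp\big(g_t^M-(\ell_t^M-\ell_t^{M^\star})/2\big)$. Then $\E_tZ_t\le1+2\lambda A\gamma-\frac25\gamma w_t$.
\end{lemma}
\begin{proof}
Let $\xi_h\triangleq r_h+V_{h+1}(s_{h+1})-f_h^{M^\star}(s_h,a_h)$. Given the history up to $(s_h,a_h)$, it has mean zero and lies in an interval of length $1$. Applying Hoeffding's lemma step by step gives
\[
\E_t\exp\Big(2\sum_he_h^M\xi_h-S^M/2\Big)\le1.
\]
Expanding the squares, $-(\ell_t^M-\ell_t^{M^\star})/2=\frac12\big(2\sum_he_h^M\xi_h-S^M/2\big)-S^M/4$. By the Cauchy--Schwarz inequality,
\[
\E_te^{-(\ell_t^M-\ell_t^{M^\star})/2}\le\big(\E_te^{-S^M/2}\big)^{1/2}\le\big(1-(1-e^{-2})\E_tY^M\big)^{1/2}\le1-\tfrac25\E_tY^M.
\]
The middle step uses $e^{-S^M/2}\le e^{-2Y^M}$ and convexity on $[0,1]$.

Since $g_t^M\in[0,1]$, we have $\E_te^{g_t^M}\le1+2\E_tg_t^M$. Bounding a maximum over actions by a sum and using \eqref{eq:Q} gives $\sum_Mp_t(M)\E_tg_t^M\le\lambda A\gamma$. By independence, and since $(1+x)(1-y)\le1+x-y$ for $x,y\ge0$,
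\[
\E_tZ_t\le1+2\lambda A\gamma-\tfrac25\sum_Mp_t(M)\,\E_tY^M.
\]
Lemma~\ref{lem:reserve} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
Subtracting $\ell_t^{M^\star}$ from all losses does not change the update of $p_t$. Therefore
\begin{equation}\label{eq:potential}
\prod_{t\le n}Z_t=\frac1{|\M|}\sum_M\exp\sum_t\Big(g_t^M-\frac{\ell_t^M-\ell_t^{M^\star}}2\Big)\ge\frac1{|\M|}\exp\sum_tg_t^{M^\star}.
\end{equation}
The product $\prod_t(Z_t/\E_tZ_t)$ has mean $1$. By Markov's inequality and Lemma~\ref{lem:Z}, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:upper}
\sum_t\log Z_t\le2\lambda A\gamma n-\tfrac25\gamma n\bar w+\log(3/\delta).
\end{equation}
Next, $\E_tg_t^{M^\star}=\lambda u_t/H$. Since $e^{-g}\le1-g/2$ on $[0,1]$, the variable $\exp\sum_t(\frac12\E_tg_t^{M^\star}-g_t^{M^\star})$ has mean at most $1$. So with probability at least $1-\delta/3$,
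\begin{equation}\label{eq:lower}
\sum_tg_t^{M^\star}\ge\frac{\lambda n}{2H}\bar u-\log(3/\delta).
\end{equation}
Combine \eqref{eq:potential}--\eqref{eq:lower} and substitute $\lambda n=NH/2$ and $\gamma=L/(NHA)$. This gives
\[
\frac N4\bar u+\frac25\gamma n\bar w\le NHA\gamma+\log|\M|+2\log(3/\delta)\le2L.
\]
Both terms on the left are nonnegative, so $\bar u\le8L/N$ and $\bar w\le5NHA/n$.

It remains to account for the finite supply. The number of states requested at a given step is binomial with mean $N/2$. By the Chernoff bound it exceeds $N$ with probability at most $e^{-N/6}\le e^{-L/2}\le\delta/(3H)$. Thus the actual algorithm agrees with the one just analyzed with probability at least $1-\delta/3$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}
Theorems~\ref{thm:prop} and~\ref{thm:critic} give \eqref{eq:main}, because $10(e-1)<18$. With the stated $N$ and $K$, take $m=\lceil54NHA/(\varepsilon K)\rceil$. The conditions of Theorem~\ref{thm:critic} hold, each term of \eqref{eq:main} is at most $\varepsilon/3$, and $n\le54NHA/\varepsilon+K$. \qed

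\begin{proof}[Proof of \eqref{eq:adaptive}]
Let $L'$ be the value of $L$ at confidence $\delta'=\delta/(2+2\log_2N)$. For each power of two $N'$ with $3L'\le N'\le\min\{N,2n/H\}$, run \alg{} with $N'$ states per step, $K=n$, $m=1$, $\eta=1/2$ and confidence $\delta'$. Evaluate each output on $n$ further episodes and return the best one, or any policy if there is no run. With probability $1-\delta$, all runs satisfy \eqref{eq:main} and, by Hoeffding's inequality, all evaluations are accurate to $\sqrt{L'/n}$.

Fix $\pi$ and let $N^\circ=\min\{N,\sqrt{C_\pi L'n/(AH)}\}$. The claimed bound is of order $C_\pi L'/N^\circ$, so it is trivial unless $N^\circ\ge6C_\pi L'$. In that case $n\ge36C_\pi L'AH$, and hence $N^\circ\le2n/H$. Some run therefore has $N'\in[N^\circ/2,N^\circ]$. For this run each term of \eqref{eq:main} is $O(C_\pi L'/N^\circ)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
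In both constructions the only rewards come from an absorbing \emph{good} state, which pays $R_h$ at every step $h>H/2$. Write $\rho\triangleq\sum_{h>H/2}R_h\ge1/2$. We draw the instance uniformly from the family. Failure with probability $1/2$ under this prior implies the same on some member.

\begin{proof}[Proof of (i)]
Let $2^l$ be the largest power of two not exceeding $C-2$. The initial state is the root of one of $q$ copies, chosen uniformly. In each copy the first $l$ actions descend a complete binary tree: action $1$ goes left and any other action goes right. At a leaf, at steps $l+1,\dots,\lfloor H/2\rfloor$, action $1$ stays and every other action \emph{exits}. At later steps all actions stay.

An \emph{arm} is a triple of a leaf, an exit step and an exit action. The number of arms in a copy is $\Gamma=2^l(\lfloor H/2\rfloor-l)(A-1)$, and
\[
\max\{16,\,CAH/24\}\le\Gamma\le CAH.
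\]
An exit leads to the good state of the copy with probability $1/2$, and otherwise to an absorbing bad state. For one special arm in each copy, the probability is $1/2+4\varepsilon$ instead. The class $\M$ consists of the $\Gamma^q$ choices of special arms.

Let $\nu_h$ be uniform on $\mathcal S_h$. Each copy has at most $2^l+2\le C$ states at each step, so every policy has $C_\pi\le C$. Let $x_{i,a}$ be the probability that the output plays arm $a$ when started in copy $i$. Let $W$ be the average over $i$ of this probability at the special arm. The suboptimality of the output is at least $4\varepsilon\rho(1-W)$, which exceeds $\varepsilon$ if $W<1/2$. By Markov's inequality it suffices to prove $\E W\le1/4$.

Let $n$ be the episode budget and $T_i$ the number of exits made in copy $i$. An episode contains at most one exit, even with resets. So at most $q/8$ copies have $T_i>8n/q$.

Fix $i$ and the special arms of the other copies. Stop the interaction just before an exit would make $T_i$ exceed $8n/q$. Then $y_a\triangleq x_{i,a}\ind{T_i\le8n/q}$ is a function of the stopped interaction, and $\sum_ay_a\le1$. Let $\Prob_a$ be the law of the stopped interaction when $a$ is special in copy $i$, and $\Prob_0$ its law when no arm of that copy is special. The relative entropy of $\mathrm{Ber}(1/2)$ with respect to $\mathrm{Ber}(1/2+4\varepsilon)$ is $-\frac12\log(1-64\varepsilon^2)\le64\varepsilon^2$. The chain rule gives $\sum_a\mathrm{KL}(\Prob_0\|\Prob_a)\le512\varepsilon^2n/q$. By Pinsker's and Jensen's inequalities,
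\[
\frac1\Gamma\sum_a\E_ay_a\le\frac1\Gamma+16\varepsilon\sqrt{\frac n{q\Gamma}}\le\frac18,
\]
where we used $n\le2^{-21}qCAH/\varepsilon^2\le2^{-16}q\Gamma/\varepsilon^2$. Adding the copies with $T_i>8n/q$ gives $\E W\le1/4$.
\end{proof}

\begin{proof}[Proof of (ii)]
With probability $1-4\varepsilon$ the initial state is an absorbing null state. Otherwise it is the root of one of $q$ binary trees, chosen uniformly. Within tree $i$ the state records the actions taken. After $l$ actions, the process moves to a common good state if they spell a hidden word $\theta^i\in\{0,1\}^l$, and to the null state otherwise. Thus $|\M|=2^{ql}$.

Let $\pi^\star$ play $\theta^i$ in tree $i$. Let $\nu_h$ put weight $1/C$ on the state distribution $d_h^{\pi^\star}$ and the remaining weight on the null state. Then $C_{\pi^\star}\le C$.

The probability that some unlabeled state lies in tree $i$ is at most $4\varepsilon lN/(Cq)\le1/8$. This event is independent of the words. On its complement, the learner's observations can be simulated without $\theta^i$ until it first plays $\theta^i$ in tree $i$. Count a run of the output from the root of tree $i$ as one further episode. There are at most $2^{l-3}$ episodes, so the conditional probability that one of them plays $\theta^i$ there is at most $1/8$.

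The average success probability $W$ of the output over the trees therefore has $\E W\le1/4$. With probability at least $1/2$ we have $W<1/2$, and then the suboptimality $4\varepsilon\rho(1-W)$ exceeds $\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:value}}
\textbf{Construction.} The actions are $0$ and $1$. Let $G=l\,4^l$. An instance consists of words $\sigma,\theta\in\{0,1\}^l$ and permutations $\phi_2,\dots,\phi_l$ of $\{1,\dots,2G\}$.

The first stage occupies steps $1,\dots,l$. There is one initial state, and it is \emph{on track}. At step $h\in\{2,\dots,l\}$ the states are $1,\dots,2G$, and those in $\phi_h(\{1,\dots,G\})$ are on track. For $h<l$, playing $\sigma_h$ in a state on track leads to a uniform state on track. Every other state-action pair leads to a uniform state off track. At step $l$, playing $\sigma_l$ on track leads to the \emph{noisy root}, and every other pair leads to the \emph{quiet root}.

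The second stage occupies steps $l+1+j$ for $j=0,\dots,l$. A state consists of a flag, noisy or quiet, and a vector $z$ with entries in $\{-1,0,1\}$ indexed by the words of length $j$. At both roots the single entry is $1$. The flag never changes. Action $a$ leads to the vector $z'$ with $z'(va)=z(v)$ for all words $v$ of length $j$. The remaining entries of $z'$ are independent uniform signs if the flag is noisy, and zero if it is quiet. These transitions are the same in all instances. The only reward is $(1+z(\theta))/2$ at step $H$.

Let $\nu_h$ be uniform on $\mathcal S_h$ for $h\le l$, and let $\nu_{l+1}$ be the point mass on the noisy root. At later steps let $\nu_h$ be uniform on the noisy states whose entries are all $\pm1$. Let $\Pi$ be the set of the $2^H$ fixed action sequences.

\textbf{Proof of (a).} Suppose a word $b$ is played from either root. The final vector has $z(b)=1$. For $\vartheta\ne b$, the entry $z(\vartheta)$ is a copy of the entry created at the last position where $\vartheta$ and $b$ differ, so it has mean zero. With the reward indexed by $\vartheta$, the word $b$ therefore has value
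\begin{equation}\label{eq:roots}
\tfrac12+\tfrac12\ind{b=\vartheta}\quad\text{at both roots.}
\end{equation}
In particular, playing $\sigma$ and then $\theta$ has value $1$ and is optimal. At steps $2,\dots,l$ its state is uniform on half of $\mathcal S_h$. At depth $j\ge1$ of the second stage, the entry $z(\theta_1\cdots\theta_j)$ is $1$ and, by induction, all other entries are independent signs. Its coverage is therefore $2$.

In the second stage, let $\F_h$ consist of the optimal $Q$-functions for the $2^l$ possible reward indices $\vartheta$. Let $\F_h'$ consist of the $Q$-functions of all policies in $\Pi$ for all $\vartheta$. There are at most $4^l$ of these, since the last action is irrelevant. Neither set depends on the instance. Both contain the true reward at step $H$. At earlier steps of this stage there is no reward, so both are closed under the required backups.

Each function in $\F_{l+1}$ has maximum $1$ at both roots. By \eqref{eq:roots}, each function in $\F'_{l+1}$, evaluated at a fixed action, takes the same value in $\{1/2,1\}$ at both roots. All backups into the first stage are thus constant. Taking $\F_h=\{1\}$ and $\F_h'=\{1/2,1\}$ for $h\le l$ proves (a).

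\textbf{Proof of (b).} A reset to a sample from $\nu_H$ reveals $z(\theta)$. Each $\vartheta\ne\theta$ agrees with this observation with probability $1/2$, independently across samples. After the stated number of resets, a union bound shows that only $\theta$ remains, with probability at least $1-\delta$. By \eqref{eq:roots}, every policy that plays $\theta$ in the second stage is optimal.

\textbf{Proof of (c).} Draw $\sigma$, $\theta$ and the permutations uniformly and independently. Count a run of the output as one further episode, so that there are at most $T=2^{l-4}$ episodes. Call an episode \emph{lucky} if it plays $\sigma$ in the first stage or $\theta$ in the second. An episode that is not lucky visits the quiet root and earns $1/2$.

Draw in advance independent uniform indices $I_{h,t}\in\{1,\dots,G\}$. For $2\le h\le l$, generate the state at step $h$ of episode $t$ as $\phi_h(I_{h,t})$ if it is on track, and as $\phi_h(G+I_{h,t})$ otherwise. The indices at some step contain a repetition with probability at most $lT^2/G=2^{-8}$.

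Condition on indices with no repetition. Each of these states is then the value of a uniform permutation at a new point. It is uniform on the states not yet seen at that step, whether or not it is on track. Consider a simulation that shows such fresh states, always enters the quiet root, and always pays $1/2$. It does not use $(\sigma,\theta)$, and it can be coupled to agree with the true interaction until a lucky word is completed. In the simulation each episode is lucky with probability at most $2\cdot2^{-l}$.

Hence some episode is lucky with probability at most $1/8+2^{-8}<1/4$. Let $x$ be the probability that a run of the output is lucky, given the output and the instance. Then $\E x<1/4$, so $x<1/2$ with probability at least $1/2$. On that event $J(\widehat\pi)\le(1+x)/2<3/4$, while the optimal value is $1$. \qed

\end{document}
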